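# Exact Recovery in the Sparse Interactive Model from Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Features of the rows and columns of a matrix allow it to be completed from few entries. In the sparse interactive model of Lu, Liang, Sun and Bi, the matrix is $F=X^\top G_0Y$ with a sparse $a\times b$ interaction matrix $G_0$. Their exact recovery theorem requires uniform sampling and feature matrices of full row rank, and its sample size grows with the rank of $G_0$. We remove all three restrictions for random features, which may have correlated, non-Gaussian coordinates. If $G_0$ has $s$ nonzeros that are not concentrated on a few rows or columns, it is recovered from *any* fixed observation pattern whose capacity, a maximum-flow value, is at least $Cs\log(ab)$. The signs and the rank of $G_0$ are arbitrary, and features may outnumber entities. The order $s\log(ab)$ cannot be improved for this program. For every support and every pattern, we also determine up to logarithmic factors when recovery is possible.

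## 1 Introduction

Recommender systems and drug response studies often ask for a whole matrix $F\in\mathbb R^{m\times n}$ given its entries on a set $\Omega$. The classical convex approach solves

$$\min_E\|E\|_*\quad\text{subject to}\quad R_\Omega(E)=R_\Omega(F),\tag{1}$$

where $R_\Omega$ sets the entries outside $\Omega$ to zero [1]. For an incoherent matrix of rank $r$, $O(rN\log N)$ uniformly sampled entries are now known to suffice, where $N=\max(m,n)$ [2, 3].

Side information lowers this number. Inductive methods are given feature matrices $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$ and assume $F=X^\top G_0Y$ [4, 5]. For orthonormal features, Xu, Jin and Zhou [5] need $O(r(a+b)\log(a+b)\log N)$ entries up to coherence factors, which Chen [6] sharpened. Later work treats ill-conditioned features, noise and nonconvex algorithms [7, 8]. Lu, Liang, Sun and Bi [9] argued that $G_0$ should be sparse and need not have low rank. Their Theorem 1 assumes that $X$ and $Y$ have full row rank and that $\Omega$ is uniformly sampled. It asks for

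$$|\Omega|\gtrsim\sigma\mu\max(\mu_1,\mu)\,r(a+b)\log(ea/r)\log N,$$

where $\sigma$ measures conditioning and $\mu,\mu_1$ measure coherence. Full row rank forces $r=\operatorname{rank}G_0$. For a sparse invertible $d\times d$ matrix $G_0$, all these bounds therefore require order $d^2$ entries or more. Full row rank also excludes data with more features than entities, such as the raw gene expression data in [9].

Compressed sensing exploits sparsity in two special situations. Under uniform sampling, [10, 11, 12] give bounds nearly linear in the sparsity $s$. They need an invertible covariance or a lower bound on its sparse eigenvalues. Both fail when $\min(a,s)>m$, because $G\mapsto X^\top GY$ then annihilates a matrix with at most $m+1$ nonzeros. When *all* entries are observed, Dasarathy et al. [13] overcome this obstacle with specially designed sparse binary matrices. They recover a $d\times d$ matrix with $k$ nonzeros per row and column when $m=n=O(\sqrt{kd}\log d)$. Theirs is the closest earlier result to ours. Diagonal matrices are studied in [14].

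We analyze the program of [9] for a fixed, arbitrary $\Omega$ and random features. The contributions are as follows.

(i) We prove exact recovery whenever a capacity of $\Omega$ is at least $Cs\log(ab)$, under mild spread conditions on the support. There is no condition on rank or on the coherence of $F$. For a sparse invertible $G_0$ with a bounded number of nonzeros per row and column, the sample size drops from order $d^2$ to $O(d\log d)$.

(ii) For every support and every pattern, one combinatorial ratio governs recovery. If it is below one, no method succeeds, even with the support known. If it exceeds a power of $\log(ab)$, the convex program succeeds.

(iii) We show that no choice of pattern removes the logarithm in (i).

The price is that the features are random, whereas those in [9] are deterministic. For a dense $G_0$ of low rank, the earlier bounds remain the better ones.

## 2 The Interactive Model and the Observation Pattern

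Let $G_0\ne0$ have support $S$, let $F=X^\top G_0Y$, and let $r=\operatorname{rank}F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator or Euclidean norm. We study the program of [9],

$$\min_{G,E}\ \|G\|_1+\lambda\|E\|_*\quad\text{subject to}\quad X^\top GY=E,\quad R_\Omega(E)=R_\Omega(F).\tag{2}$$

Theorem 1 of [9] is stated for a relaxation that replaces the first constraint by a squared penalty, although its proof works with (2). The relaxation cannot be exact: passing from $G_0$ to $(1-t)G_0$ lowers the $\ell_1$ term at order $t$ and raises the penalty only at order $t^2$.

**Features.** The columns $x_1,\dots,x_m$ of $X$ and $y_1,\dots,y_n$ of $Y$ are independent, but need not be identically distributed. Call a random vector $x$ with $\Sigma=\mathbb Exx^\top$ *$\kappa$-regular* if $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and

$$\mathbb E\exp(x^\top Ax-\mathbb Ex^\top Ax)\le\exp(\kappa^2\|A\|_F^2)\qquad\text{whenever }\|A\|\le1/\kappa.$$

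By the Hanson–Wright inequality [15], this covers well-conditioned linear images of vectors with independent, standardized subgaussian coordinates. A constant coordinate may be appended, as in [9].

Call $x$ *weakly $\kappa$-regular* if $\Sigma$ is invertible and

$$\mathbb E\exp\big(|x_p\langle\Sigma^{-1}x,w\rangle|/\kappa\big)\le2$$

for every coordinate $p$ and unit vector $w$. Regular vectors are weakly regular, with a different constant. So is $\bar x+\sigma g$, with $\kappa=O(1/\sigma)$, where $\bar x$ is *any* deterministic vector with $\|\bar x\|_\infty\le1$, $g$ is standard Gaussian and $0<\sigma\le1$. Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$.

**Supports.** For positive integers $u,v\le s$, a support has *type $(s,u,v)$* if it has at most $s$ elements, with at most $k_1=s/v$ in each column and at most $k_2=s/u$ in each row. The basic example is $s$ elements spread evenly over a $u\times v$ block.

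**Patterns.** If $G$ is confined to a $u\times v$ block, a column of $X^\top GY$ has at most $u$ degrees of freedom and a row has at most $v$. Accordingly, a *$(u,v)$-pattern* is a subset of $[m]\times[n]$ with at most $u$ entries in each column and at most $v$ in each row. The *capacity* $\operatorname{cap}_\Omega(u,v)$ is the largest size of a $(u,v)$-pattern contained in $\Omega$. By the max-flow min-cut theorem,

$$\operatorname{cap}_\Omega(u,v)=\min_{I\subseteq[m],\,J\subseteq[n]}\Big\{v|I|+u|J|+|\Omega\cap(I^c\times J^c)|\Big\}.$$

## 3 Recovery Analysis

Fix $\delta\in(0,1)$ and put $L=\log(8ab/\delta)$. Both $G_0$ and $\Omega$ are chosen independently of the features. All proofs appear in the supplementary materials.

### 3.1 Sample Complexity for Exact Recovery

**Theorem 1.** *Let the features be $\kappa$-regular. Let $S$ have type $(s,u,v)$, where $s\le ab$, $\min(u,v)\ge L$ and $\min(k_1,k_2)\ge\log(k_1k_2)$. If*

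$$\operatorname{cap}_\Omega(u,v)\ge C\,sL,$$

*then with probability at least $1-\delta$, $(G_0,F)$ is the unique minimizer of (2) for every $\lambda\ge0$ with $\lambda\sqrt r\,\|X\|\|Y\|\le c$.*

The condition $\min(u,v)\ge L$ says that no row or column of $G_0$ holds more than $s/L$ nonzeros. The condition on $k_1,k_2$ is automatic when $k_1=k_2$. The sampling model of [9] is a special case.

**Corollary 1.** *Let the features and $S$ be as in Theorem 1, and let $\Omega$ be uniformly distributed among the sets of its size. If*

$$|\Omega|\ge CsL,\qquad m\ge Ck_1L,\qquad n\ge Ck_2L,\tag{3}$$

*then the conclusion of Theorem 1 holds with probability at least $1-2\delta$.*

For example, a weighted $d\times d$ permutation matrix is recovered from $O(d\log d)$ entries, even when $m\asymp\log d$ and $n=d$. Here $G_0$ has rank $d$ while $F$ has rank $O(\log d)$. This is the situation that motivates [9], and full row rank excludes it.

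Randomness of $\Omega$ is not needed. If $\Omega$ has at most $d_1$ entries per row and $d_2$ per column, integrality of flows gives

$$\operatorname{cap}_\Omega(u,v)\ge\min\{1,v/d_1,u/d_2\}\,|\Omega|.$$

So (3) suffices for every pattern whose row and column counts are at most a constant times their averages, including bands and disjoint blocks. For the complete pattern in the setting of [13], we obtain $m=n=O(\sqrt{kd\log d}+k\log d)$.

### 3.2 Sample Complexity for an Arbitrary Support

A general support mixes dense and sparse parts, and these may need different parts of $\Omega$. Define the *oversampling ratio*

$$\gamma(S,\Omega)=\min_{P\subseteq[a],\,Q\subseteq[b]}\frac{\operatorname{cap}_\Omega(|P|,|Q|)}{|S\cap(P\times Q)|},$$

where the minimum runs over the blocks that meet $S$.

**Theorem 2.** *Let $S$ and $\Omega$ be arbitrary.*

*(a) If $\gamma(S,\Omega)<1$, then for all $X,Y$, infinitely many matrices with the support and signs of $G_0$ produce the same observations.*

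*(b) Let the features be weakly $\kappa$-regular, and let $\gamma(S,\Omega)\ge CL^9$. With probability at least $1-\delta$, $(G_0,F)$ is the unique minimizer of (2) for every $\lambda\ge0$ with $\lambda\sqrt{r|S|}\,\|X\|\|Y\|\le c$.*

Part (a) is a dimension count, similar to those used for erasures in product codes [16]. Part (b) shows that this count is the only obstruction, up to logarithms. We have not optimized the exponent. If $S$ consists of $s$ elements of a $u\times v$ block, part (a) also shows that the capacity condition of Theorem 1 is necessary up to the factor $CL$, for every $\Omega$.

### 3.3 Necessity of the Logarithm

**Theorem 3.** *Let the features be standard Gaussian, let $\lambda=0$, and let $G_0$ have exactly $s$ nonzeros. If $(G_0,F)$ is the unique minimizer of (2) with probability at least $1/2$, then*

$$|\Omega|\ge c\,s\log\big(e\min(a,b)/s\big).$$

Thus for $a=b$ and $s\le a^{0.99}$, no pattern improves on the order $s\log(ab)$.

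## 4 Conclusion

With random features, sparsity of the interaction matrix can replace low rank, full row rank and uniform sampling in the exact recovery theory of [9]. The pattern enters only through its capacity. Our guarantees concern one fixed $G_0$, and they tolerate the nuclear norm in (2) without exploiting it. It remains to reduce the exponent in Theorem 2 and to recover all matrices of a given type simultaneously from a general pattern.

---

# Supplementary Materials

The three sections below prove Theorems 1, 2 and 3 in turn. We write $\mathsf m_t(Z)=(\mathbb E|Z|^t)^{1/t}$ and $\phi(z)=\sqrt z+z$. The matrix $\Delta_S$ agrees with $\Delta$ on $S$ and vanishes elsewhere. Note that $L\ge2$ and $ab\,e^{-L}=\delta/8$.

## S1 Exact Recovery Sampling Complexity

We first give two deterministic conditions for uniqueness and then verify each of them. Call $\Delta$ *invisible* if $R_\Omega(X^\top\Delta Y)=0$.

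**Lemma 1.** *Suppose that every invisible $\Delta$ satisfies*

$$\textbf{A1}\quad\|\Delta_S\|_F\le\zeta\|\Delta_{S^c}\|_1,\qquad\qquad\textbf{A2}\quad|\langle\operatorname{sgn}G_0,\Delta\rangle|\le\tfrac12\|\Delta_{S^c}\|_1.$$

*If $\lambda\sqrt r\,\|X\|\|Y\|(1+\zeta)<1/2$, then $(G_0,F)$ is the unique minimizer of (2).*

**Proof.** A feasible pair has the form $(G_0+\Delta,F+X^\top\Delta Y)$ with $\Delta$ invisible. By A2, the $\ell_1$ term increases by at least $\frac12\|\Delta_{S^c}\|_1$. The nuclear norm has a subgradient of Frobenius norm $\sqrt r$ at $F$, so it decreases by at most $\sqrt r\|X\|\|Y\|\|\Delta\|_F$. By A1, $\|\Delta\|_F\le(1+\zeta)\|\Delta_{S^c}\|_1$. Hence the objective strictly increases unless $\Delta=0$. ∎

We need two general tools.

**Lemma 2.** *Let $t\ge2$.*

*(a) For independent $\kappa$-regular vectors $x_i$ and fixed matrices $A_i$,*

$$\mathsf m_t\Big(\sum_i(x_i^\top A_ix_i-\mathbb Ex_i^\top A_ix_i)\Big)\le C\sqrt t\Big(\sum_i\|A_i\|_F^2\Big)^{1/2}+Ct\max_i\|A_i\|.$$

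*In particular, $\langle x_i,w\rangle$ has subgaussian norm at most $C\|w\|$.*

*(b) If a random vector $\xi$ satisfies $\mathsf m_t(\langle\xi,w\rangle)\le\epsilon\|w\|$ for all $w$, then every fixed matrix $A$ satisfies*

$$\mathsf m_t(\|A\xi\|)\le C\epsilon\big(\|A\|+\|A\|_F/\sqrt t\big).$$

**Proof.** For (a), multiply the moment generating functions and integrate the resulting Bernstein tail. The last assertion follows from $A_i=ww^\top$. For (b), let $g$ be an independent standard Gaussian vector. Conditioning first on $\xi$ and then on $g$ gives

$$c\sqrt t\,\mathsf m_t(\|A\xi\|)\le\mathsf m_t(\langle g,A\xi\rangle)\le\epsilon\,\mathsf m_t(\|A^\top g\|)\le\epsilon\big(\|A\|_F+C\sqrt t\|A\|\big).\qquad∎$$

**Lemma 3.** *Color all rows and columns independently and uniformly with $K$ colors. Let $\Gamma$ be a $(u,v)$-pattern, and let $\Gamma^t$ consist of its entries whose row and column both have color $t$. Then*

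$$\mathbb P\big(|\Gamma^t|<|\Gamma|/(2K^2)\big)\le4K^2(u+v)/|\Gamma|.$$

**Proof.** The mean of $|\Gamma^t|$ is $|\Gamma|/K^2$. Entries that share neither a row nor a column are selected independently, so the variance is at most $|\Gamma|(u+v)/K^2$. Apply Chebyshev's inequality. ∎

In Sections S1.1 and S1.2, the features and $S$ are as in Theorem 1 unless stated otherwise.

### S1.1 Condition A1 holds with high probability

**Lemma 4.** *Let $\Gamma\subseteq\Omega$ be a $(u,v)$-pattern with $M=|\Gamma|=\beta sL$, where $\beta$ exceeds a sufficiently large constant. There is an event of probability at least $1-\delta/2$ on which there are matrices $B_f$, $f\in S^c$, with $\|B_f\|_F\le C$ and*

$$\Delta_S=\sum_{f\in S^c}\Delta_fB_f\qquad\text{for every invisible }\Delta.\tag{4}$$

*The event and the matrices depend only on the features of the rows and columns of $\Gamma$. The constant $C$ does not depend on $\beta$.*

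**Proof.** Let $Y_i$ have the columns $y_j$ with $(i,j)\in\Gamma$. Put $V_i=Y_iY_i^\top$ and $\bar V=M^{-1}\sum_iV_i$.

*Step 1: two properties of $Y$.* We have $\bar V=\sum_j\omega_jy_jy_j^\top$, where $\sum_j\omega_j=1$ and $\omega_j\le u/M$. Let $Q\subseteq[b]$ be a singleton or the support of a row of $G_0$, so that $|Q|\le k_2$. Apply Lemma 2(a), with $t=L+k_2$, on a $1/4$-net of the unit sphere of $\mathbb R^Q$ of size at most $9^{k_2}$. This gives

$$\mathsf m_t\big(\|(\bar V-\mathbb E\bar V)_{Q\times Q}\|\big)\le C\phi(tu/M)\le C\phi(2/\beta).$$

There are at most $a+b$ such sets. By Markov's inequality, with probability at least $1-\delta/8$ they all satisfy

$$(2\kappa)^{-1}I\preceq\bar V_{Q\times Q}\preceq2\kappa I.\tag{5}$$

Next, let $D$ be a nonnegative diagonal matrix with $\operatorname{tr}D\le s$ and $\|D\|\le k_1$. Take $t=v+2L+\log M$. Since $\log M\le2L+\log\beta$ and $L\le v$, we have $t\le6v\log\beta$. For a unit vector $z$, the variable $\langle Y_iz,w\rangle$ is a sum of at most $v$ independent subgaussian terms. Its mean is at most $C\sqrt v\|w\|$ in absolute value, so $\mathsf m_t(\langle Y_iz,w\rangle)\le C\sqrt t\|w\|$. Lemma 2(b) and a $1/2$-net of size at most $5^v$ give

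$$\mathsf m_t(\|D^{1/2}Y_i\|)\le C(\sqrt{tk_1}+\sqrt s)\le C\sqrt{s\log\beta}.$$

Let $D_0$ be the diagonal matrix of the column counts of $S$. With probability at least $1-M(b+1)e^{-t}\ge1-\delta/8$,

$$\|D^{1/2}V_iD^{1/2}\|\le Cs\log\beta\qquad\text{for all }i\text{ and all }D\in\{D_0,e_1e_1^\top,\dots,e_be_b^\top\}.\tag{6}$$

From now on, condition on a $Y$ that satisfies (5) and (6).

*Step 2: injectivity on $S$.* Put $\mathcal A(\Delta)=M^{-1/2}(x_i^\top\Delta y_j)_{(i,j)\in\Gamma}$, and let $\mathcal A_S$ be its restriction to matrices supported on $S$. Then $\mathcal A_S^*\mathcal A_S=\sum_i\mathcal Z_i$, where the operators

$$\mathcal Z_i(W)=M^{-1}(x_ix_i^\top WV_i)_S$$

are independent and positive semidefinite. For $W$ supported on $S$, (5) gives

$$\sum_i\mathbb E\langle W,\mathcal Z_iW\rangle\ge\kappa^{-1}\operatorname{tr}(W\bar VW^\top)\ge\|W\|_F^2/(2\kappa^2).$$

Subgaussianity, followed by (6) and (5), gives

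$$\sum_i\mathbb E\|\mathcal Z_iW\|_F^2\le\frac C{M^2}\sum_i\operatorname{tr}(WV_iD_0V_iW^\top)\le\frac{Cs\log\beta}M\operatorname{tr}(W\bar VW^\top)\le\nu\|W\|_F^2,$$

where $\nu=C\log\beta/(\beta L)$.

For independent self-adjoint matrices $H_i$ and $\theta>0$, Theorem 3.6 of [17] states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iH_i\Big)\ge z\Big)\le e^{-\theta z}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta H_i}\Big).$$

Take $H_i=-\mathcal Z_i$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\log\mathbb Ee^{-\theta\mathcal Z_i}\preceq-\theta\mathbb E\mathcal Z_i+\theta^2\mathbb E\mathcal Z_i^2/2$. The choice $\theta=1/(4\kappa^2\nu)$ yields, for large $\beta$,

$$\mathbb P\Big(\lambda_{\min}(\mathcal A_S^*\mathcal A_S)\le\frac1{4\kappa^2}\Big)\le s\exp\Big(-\frac1{32\kappa^4\nu}\Big)\le\frac\delta8.$$

*Step 3: the remaining coordinates.* We have $\|\mathcal A(e_pe_q^\top)\|^2=\sum_iM^{-1}(V_i)_{qq}\,x_{ip}^2$. By (5) and (6), the weights sum to at most $2\kappa$ and each is at most $C/L$. Lemma 2(a) with $t=L$ shows that all $ab$ of these norms are at most $C$, with probability at least $1-\delta/8$.

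For $f=(p,q)\in S^c$, set $B_f=-\mathcal A_S^\dagger\mathcal A(e_pe_q^\top)$. Then $\|B_f\|_F\le C$, and $\mathcal A(\Delta)=0$ implies (4). ∎

### S1.2 Condition A2 holds with high probability

We build a dual certificate by a variant of Gross's golfing scheme [18], with unequal batches as in [10] and covariance preconditioning as in [11]. Ordinary golfing would need new rows *and* new columns in every round. Splitting both into $K$ groups leaves only a $1/K^2$ fraction of the entries for each round, which costs extra logarithms.

Instead, we iterate only on the part of the error that is linear in the row features, so that columns can be reused. We then exchange the roles of rows and columns. The final residual is not small in Frobenius norm, but it is small in every fixed direction. It can therefore be paired with the independent matrices $B_f$, in the way random signs are used in [19].

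Put $\tilde x_i=(\mathbb Ex_ix_i^\top)^{-1}x_i$ and $\Phi_i=x_i\tilde x_i^\top-I$. Define $\tilde y_j$ and $\Psi_j=y_j\tilde y_j^\top-I$ likewise. For a nonempty $\Gamma\subseteq\Omega$, let

$$\mathcal T(W)=\frac1{|\Gamma|}\sum_{(i,j)\in\Gamma}(\tilde x_i^\top W\tilde y_j)\,x_iy_j^\top=W+\bar\Phi W+W\bar\Psi^\top+\mathcal N(W).\tag{7}$$

Here $\bar\Phi$, $\bar\Psi$ and $\mathcal N(W)$ are the averages over $(i,j)\in\Gamma$ of $\Phi_i$, $\Psi_j$ and $\Phi_iW\Psi_j^\top$. The matrix $\mathcal T(W)$ is orthogonal to every invisible matrix.

**Lemma 5.** *Let $W$ be a fixed matrix supported on any set of type $(s,u,v)$ with $\min(u,v)\ge L$. Let $\Gamma$ be a $(u,v)$-pattern, and put $\epsilon=\phi(sL/|\Gamma|)$. For every fixed matrix $B$,*

$$\mathsf m_L(\langle\bar\Phi W,B\rangle)\le C\phi(vL/|\Gamma|)\,\|BW^\top\|_F\le C\epsilon\,\|BW^\top\|_F/\sqrt{k_1},\tag{8}$$

$$\mathsf m_L(\langle W\bar\Psi^\top,B\rangle)\le C\phi(uL/|\Gamma|)\,\|B^\top W\|_F\le C\epsilon\,\|B^\top W\|_F/\sqrt{k_2},\tag{9}$$

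$$\mathsf m_L(\langle\mathcal N(W),B\rangle)\le C\epsilon\,\|W\|_\infty\|B\|_F.\tag{10}$$

*If $B$ has only one nonzero entry, weak regularity of the features suffices.*

**Proof.** By Lemma 2(a),

$$\mathsf m_L\Big(\sum_i\langle\Phi_i,A_i\rangle\Big)\le C\sqrt L\Big(\sum_i\|A_i\|_F^2\Big)^{1/2}+CL\max_i\|A_i\|,\tag{11}$$

and the same holds for the $\Psi_j$. The matrix $\bar\Phi$ is a convex combination of the $\Phi_i$ with weights at most $v/|\Gamma|$. This gives (8), and (9) is symmetric.

For (10) we use Theorem 1 of Latała [20]. It states that a decoupled Gaussian chaos of order $d$ with coefficient array $A$ satisfies

$$\mathsf m_L\asymp_d\sum_{\mathcal P}L^{|\mathcal P|/2}\|A\|_{\mathcal P}.$$

The sum runs over the partitions of the $d$ indices. The norm $\|A\|_{\mathcal P}$ is the supremum of the pairing of $A$ with a product of unit arrays, one for each block. Refining a partition cannot increase this norm.

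By the case $d=2$, the right side of (11) is at most $C\mathsf m_L(\sum_i\langle g_ig_i'^\top,A_i\rangle)$, where $g_i,g_i'$ are independent standard Gaussian vectors. Apply this comparison conditionally on $Y$. Then apply it to the $\Psi_j$, conditionally on the $g_i,g_i'$. We obtain

$$|\Gamma|\,\mathsf m_L(\langle\mathcal N(W),B\rangle)\le C\,\mathsf m_L\Big(\sum_{(i,j)\in\Gamma}(g_i^\top Bh_j)(g_i'^\top Wh_j')\Big).$$

This is a decoupled chaos of order four. Number its variables $g,h,g',h'$ as $1,2,3,4$, and normalize $\|W\|_\infty=\|B\|_F=1$. Then $\|W\|_F\le\sqrt s$, and Schur's test gives $\|W\|\le\sqrt{k_1k_2}=s/\sqrt{uv}$. The one-block norm is at most $\sqrt{s|\Gamma|}$. The two-block norms are operator norms of flattenings:

| Partition | Form of the flattening | Bound on its norm |
|---|---|---|
| $\{1\},\{2,3,4\}$ | block diagonal in $i$ | $\sqrt v\,\lVert W\rVert_F\le s$ |
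| $\{2\},\{1,3,4\}$ | block diagonal in $j$ | $\sqrt u\,\lVert W\rVert_F\le s$ |
| $\{3\},\{1,2,4\}$ | block diagonal in $i$ | $\sqrt v\,\lVert W\rVert\le s/\sqrt L$ |
| $\{4\},\{1,2,3\}$ | block diagonal in $j$ | $\sqrt u\,\lVert W\rVert\le s/\sqrt L$ |
| $\{1,2\},\{3,4\}$ | diagonal blocks $\operatorname{vec}B\,(\operatorname{vec}W)^\top$ | $\lVert W\rVert_F\le s/\sqrt L$ |
| $\{1,4\},\{2,3\}$ | diagonal blocks $B\otimes W^\top$ | $\lVert W\rVert\le s/L$ |
| $\{1,3\},\{2,4\}$ | $\mathbf 1_\Gamma\otimes B\otimes W$ | $\sqrt{uv}\,\lVert W\rVert\le s$ |

Every three-block partition refines the third, fourth or fifth of these, so its norm is at most $s/\sqrt L$. The four-block partition refines the sixth, so its norm is at most $s/L$. The moment of the chaos is therefore at most $C(\sqrt{sL|\Gamma|}+sL)$, which proves (10).

If $B$ has one nonzero entry, every coefficient matrix to which we applied (11) has at most one nonzero row. For such matrices, (11) is Bernstein's inequality and needs only weak regularity. ∎

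For a random matrix $Z$, let $[Z]_{\rm all}$ be the supremum of $\mathsf m_L(\langle Z,B\rangle)$ over fixed $B$ with $\|B\|_F\le1$. Define $[Z]_{\rm row}$ and $[Z]_{\rm ent}$ by restricting $B$ to a single row and a single entry, respectively. Restriction of $Z$ to $S$ or $S^c$ increases none of these seminorms. Moreover,

$$[Z]_{\rm ent}\le[Z]_{\rm row}\le[Z]_{\rm all},\qquad\mathsf m_L(\|Z\|_\infty)\le(ab)^{1/L}[Z]_{\rm ent}\le e[Z]_{\rm ent}.\tag{12}$$

**Lemma 6.** *Let $\beta$ exceed a sufficiently large constant. Let $\Gamma,\Gamma'\subseteq\Omega$ be $(u,v)$-patterns with no row or column in common, each of size at least $11\beta sL$. There is a random matrix $Z$, depending only on their features and orthogonal to all invisible matrices, such that*

$$[\operatorname{sgn}G_0-Z_S]_{\rm all}+[Z_{S^c}]_{\rm ent}\le C/\sqrt\beta.$$

**Proof.** Let $K=\lceil\log_2(2k_1k_2)\rceil$. The hypotheses of Theorem 1 give $K\le4\min(k_1,k_2)$ and $K\le3L$. By adding whole rows of $\Gamma$ one at a time, form batches $\Gamma_1,\dots,\Gamma_K$ with disjoint rows and

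$$|\Gamma_t|\ge\beta\,(2^{-t}sL+vL+s).$$

Each batch overshoots by at most $v\le s$, so the batches use at most $\beta(sL+KvL+2Ks)\le11\beta sL$ entries. Likewise form batches $\Gamma'_1,\dots,\Gamma'_K$ from $\Gamma'$ with disjoint columns, with $u$ in place of $v$. For the $t$-th batch of either family, the parameter of Lemma 5 satisfies $\epsilon_t\le2^{t+1}/\sqrt\beta$.

*First stage: new rows.* Attach the subscript $t$ to the operators (7) of $\Gamma_t$. Put $W_0=\operatorname{sgn}G_0$ and

$$W_t=-(\bar\Phi_tW_{t-1})_S,\qquad D_t=W_{t-1}\bar\Psi_t^\top+\mathcal N_t(W_{t-1}),\qquad Z^{(1)}=\sum_{t=1}^K\mathcal T_t(W_{t-1}).$$

The matrix $W_{t-1}$ depends only on the *row* features of earlier batches. It is therefore independent of all features of $\Gamma_t$, and Lemma 5 applies conditionally on it.

Since $|\Gamma_t|\ge\beta v(L+k_1)$, the first bound in (8) and Lemma 2(b) give, for each column $q$,

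$$\mathsf m_L(\|W_te_q\|)\le C\sqrt{\frac L{\beta(L+k_1)}}\Big(1+\sqrt{\frac{k_1}L}\Big)\mathsf m_L(\|W_{t-1}e_q\|)\le\frac18\mathsf m_L(\|W_{t-1}e_q\|).$$

Thus $\mathsf m_L(\|W_te_q\|)\le8^{-t}\sqrt{k_1}$. By (8) and (12),

$$[\bar\Phi_tW_{t-1}]_{\rm ent}\le C4^{-t}/\sqrt\beta,\qquad\mathsf m_L(\|W_t\|_\infty)\le4^{-t}.$$

The second bound also holds for $t=0$. If $B$ is supported on one row, then $\|B^\top W_{t-1}\|_F\le\sqrt{k_2}\|W_{t-1}\|_\infty\|B\|_F$. Hence (9) and (10) give $[D_t]_{\rm row}\le C2^{-t}/\sqrt\beta$.

On $S$, the sum defining $Z^{(1)}$ telescopes:

$$U_0:=W_0-Z^{(1)}_S=W_K-\sum_t(D_t)_S.$$

Off $S$, it equals $\sum_t(\bar\Phi_tW_{t-1}+D_t)$. Consequently,

$$[U_0]_{\rm row}\le\sqrt{k_2}\,4^{-K}+C/\sqrt\beta\le2,\qquad[Z^{(1)}_{S^c}]_{\rm ent}\le C/\sqrt\beta.$$

*Second stage: new columns.* Now use the operators of $\Gamma'_t$, and put

$$U_t=-(U_{t-1}\bar\Psi_t^\top)_S,\qquad D'_t=\bar\Phi_tU_{t-1}+\mathcal N_t(U_{t-1}),\qquad Z^{(2)}=\sum_{t=1}^K\mathcal T_t(U_{t-1}).$$

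The matrix $U_{t-1}$ depends only on the first stage and on the column features of earlier batches. It is therefore independent of all features of $\Gamma'_t$. Minkowski's inequality gives $\mathsf m_L(\|U_0^\top e_p\|)\le2\sqrt{k_2}$, and the transposed contraction argument gives $\mathsf m_L(\|U_t^\top e_p\|)\le2\cdot8^{-t}\sqrt{k_2}$. By (9),

$$[U_{t-1}\bar\Psi_t^\top]_{\rm row}\le C4^{-t}/\sqrt\beta,\qquad\text{so}\qquad[U_t]_{\rm row}\le2\cdot4^{-t}\quad(t\ge0).$$

We now turn control of single rows into control of all directions. For a random $U$ supported on $S$ and a fixed $B$, Minkowski's inequality with exponent $L/2$ gives

$$\mathsf m_L(\|BU^\top\|_F)^2\le\sum_{p,p'}\mathsf m_L\Big(\sum_{q:(p',q)\in S}B_{pq}U_{p'q}\Big)^2\le[U]_{\rm row}^2\sum_{p,p'}\ \sum_{q:(p',q)\in S}B_{pq}^2\le k_1[U]_{\rm row}^2\|B\|_F^2.$$

Together with (8), (10) and (12), this yields

$$[D'_t]_{\rm all}\le C\epsilon_t[U_{t-1}]_{\rm row}\le C2^{-t}/\sqrt\beta.$$

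For the last iterate, use (9) and $\|U_{K-1}\|\le\sqrt{k_1k_2}\|U_{K-1}\|_\infty$ to get

$$[U_K]_{\rm all}\le C\epsilon_K\sqrt{k_1}\,4^{-K}\le C/\sqrt\beta.$$

Set $Z=Z^{(1)}+Z^{(2)}$. Then $W_0-Z_S=U_K-\sum_t(D'_t)_S$, and off $S$ we have $Z^{(2)}=\sum_t(U_{t-1}\bar\Psi_t^\top+D'_t)$. Summing the geometric series proves the lemma. ∎

### S1.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take a $(u,v)$-pattern in $\Omega$ of size at least $200\beta sL$, where $\beta$ is a large constant. By Lemma 3 with $K=3$ and a union bound, it contains three subpatterns with pairwise disjoint rows and columns, each of size at least $11\beta sL$. Apply Lemma 6 to the first two and Lemma 4 to the third.

Condition on the features of the third subpattern, and suppose that the event of Lemma 4 holds. Then (4) gives A1 with $\zeta=C$. For invisible $\Delta$, the identities $\langle Z,\Delta\rangle=0$ and (4) give

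$$\langle\operatorname{sgn}G_0,\Delta\rangle=\sum_{f\in S^c}\Delta_f\Big(\langle\operatorname{sgn}G_0-Z_S,B_f\rangle-Z_f\Big).$$

The conditioning fixes the $B_f$ and does not change the law of $Z$. By Lemma 6, each bracket has $\mathsf m_L$ at most $C/\sqrt\beta\le1/(2e)$. With probability at least $1-ab\,e^{-L}=1-\delta/8$, all brackets are at most $1/2$ in absolute value. This is A2, and Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Let $C_0\ge4$ be the constant of Theorem 1, and put $M=\lceil2C_0sL\rceil$. With a large enough constant in (3), we have $M\le|\Omega|/2\le mn/2$, $M/v\le m/16$ and $M/u\le n/16$.

Reveal the first $M$ entries of $\Omega$ in a uniformly random order. Keep an entry unless its row already has $v$ kept entries or its column already has $u$. The full rows and columns cover at most $mn/8$ positions, so each entry is rejected with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least $M/2$ entries are kept with probability at least $1-e^{-M/8}\ge1-\delta$. Theorem 1 then applies. ∎

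## S2 Sampling Complexity for an Arbitrary Support

**Proof of Theorem 2(a).** Choose $P,Q$ with $|S\cap(P\times Q)|>\operatorname{cap}_\Omega(|P|,|Q|)$. On matrices supported in $P\times Q$, consider a maximal linearly independent family of the functionals $\Delta\mapsto x_i^\top\Delta y_j$, $(i,j)\in\Omega$. It has at most $|Q|$ members with a given $i$ and at most $|P|$ with a given $j$. Its size is therefore at most the capacity. Hence some nonzero invisible $\Delta$ is supported on $S$. For small $t$, the matrices $G_0+t\Delta$ have the required properties. ∎

For part (b) we split $S$ into pieces of known type. Write $\gamma=\gamma(S,\Omega)$. Let $u_*$ be the least power of two with $u_*\ge|S|$, and put $\Lambda=1+\log_2u_*\le2L$.

**Lemma 7.** *The set $S$ can be partitioned into at most $\Lambda^2$ nonempty pieces $S_l$, of types $(s_l,u_l,v_l)$, such that $\operatorname{cap}_\Omega(u_l,v_l)\ge\gamma s_l/(2\Lambda)$.*

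**Proof.** Process the pairs $(u,v)$ of powers of two up to $u_*$ in order of decreasing $uv$. Initially, all of $S$ is assigned to $(u_*,u_*)$. Suppose that $z$ elements have arrived at $(u,v)$.

- Those in rows containing more than $2\Lambda z/u$ of them are passed to $(u/2,v)$.
- Of the rest, those in columns containing more than $2\Lambda z/v$ of them are passed to $(u,v/2)$.
- The remainder, if nonempty, is a piece of type $(2\Lambda z,u,v)$.

No row is passed when $u=1$, and no column is passed when $v=1$.

If $u<u_*$, every element arriving at $(u,v)$ was earlier passed from $(2u,v')$ to $(u,v')$ for one of at most $\Lambda$ values of $v'$. Each such step passes fewer than $u/\Lambda$ rows. The arriving elements therefore occupy at most $u$ rows, which is also true when $u=u_*$. Similarly, they occupy at most $v$ columns. Since the capacity is monotone in $u$ and $v$, the definition of $\gamma$ gives $\operatorname{cap}_\Omega(u,v)\ge\gamma z$. ∎

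**Proof of Theorem 2(b).** For each piece, choose a largest $(u_l,v_l)$-pattern $\Gamma_l\subseteq\Omega$. Put $K=\lceil\log_5(8|S|)\rceil\le2L$. By Lemma 3, a random coloring satisfies

$$|\Gamma_l^t|\ge\frac{\gamma s_l}{4\Lambda K^2}\qquad\text{for all }l,t,$$

except with probability at most $16K^3\Lambda^3/\gamma<1$. Fix such a coloring.

Starting from a fixed $W_0$ supported on $S$ with $\|W_0\|_\infty=1$, define

$$E_t=W_{t-1}-\sum_l\mathcal T_{l,t}\big((W_{t-1})_{S_l}\big),\qquad W_t=(E_t)_S,$$

where $\mathcal T_{l,t}$ is the operator (7) of $\Gamma_l^t$. Different rounds use disjoint rows and columns. Each $S_l$ also has type $\lceil L\rceil\cdot(s_l,u_l,v_l)$, so Lemma 5 applies to it entry by entry. Conditionally on $W_{t-1}$,

$$[E_t]_{\rm ent}\le C\Lambda^2\phi(CL^5/\gamma)\,\|W_{t-1}\|_\infty\le\tfrac15e^{-4}\|W_{t-1}\|_\infty,$$

provided that the constant in $\gamma\ge CL^9$ is large enough. By (12) and Markov's inequality, $\|E_t\|_\infty\le\frac15\|W_{t-1}\|_\infty$ except with probability $e^{-3L}$.

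Run this construction for $W_0=\operatorname{sgn}G_0$ and for each $W_0=e_pe_q^\top$ with $(p,q)\in S$. All rounds succeed except with probability at most $(|S|+1)Ke^{-3L}\le\delta$. For invisible $\Delta$ we have $\langle W_{t-1},\Delta\rangle=\langle E_t,\Delta\rangle$, so each of these starting matrices satisfies

$$|\langle W_0,\Delta\rangle|\le\sum_{t=1}^K5^{-t}\|\Delta_{S^c}\|_1+5^{-K}\|\Delta_S\|_1\le\frac14\|\Delta_{S^c}\|_1+\frac{\|\Delta_S\|_1}{8|S|}.$$

Summing over the coordinate matrices gives $\|\Delta_S\|_1\le|S|\,\|\Delta_{S^c}\|_1$. The right side above is then at most $\frac38\|\Delta_{S^c}\|_1$. This proves A2, and also A1 with $\zeta=\sqrt{|S|}$. Apply Lemma 1. ∎

## S3 Lower Bound on the Sampling Complexity

The proof of Theorem 3 adapts a Vapnik–Chervonenkis argument from the study of random polytopes [21].

**Proof of Theorem 3.** Put $M=|\Omega|$, $d=\min(a,b)$ and $W=\operatorname{sgn}G_0$. The objective is affine near $G_0$ along matrices supported on $S$. Uniqueness therefore excludes a nonzero invisible matrix supported on $S$, so $M\ge s$.

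If $G_0$ is optimal, linear programming duality gives a matrix $H$ supported on $\Omega$ with $\|XHY^\top\|_\infty\le1$ and $(XHY^\top)_S=W$. Thus

$$s=\langle H,X^\top WY\rangle\le\|H\|_F\,\|R_\Omega(X^\top WY)\|_F.$$

The square of the last factor has mean $sM$. With probability at least $7/8$, every such $H$ therefore has $\|H\|_F^2\ge s/(8M)$.

Let $t=1+8M/s$. For a fixed $H\neq0$ and independent standard Gaussian vectors $g,h$, the Paley–Zygmund inequality gives $\mathbb P(\|Hh\|\ge\|H\|_F/2)\ge3/16$. Conditioning on $h$, we get

$$\mathbb P\big(g^\top Hh\ge\sqrt t\,\|H\|_F\big)\ge e^{-C_1t}\tag{13}$$

for an absolute constant $C_1$.

The vectors $\xi_p=(X_{pi}Y_{pj})_{(i,j)\in\Omega}$, $p\le d$, are independent and identically distributed, and $(XHY^\top)_{pp}=\langle H,\xi_p\rangle$. For a class of sets of VC dimension $D$, the expected uniform deviation between empirical and true probabilities on $d$ samples is at most $C\sqrt{D/d}$ [22, Theorem 8.3.23]. Halfspaces in $\mathbb R^M$ have VC dimension $M+1$.

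Suppose that $d\ge C_2Me^{2C_1t}$ with $C_2$ large. With probability at least $7/8$, every halfspace of probability at least $e^{-C_1t}$ then contains some $\xi_p$. By (13), every $H$ supported on $\Omega$ satisfies $\|XHY^\top\|_\infty\ge\sqrt t\|H\|_F$. Since $ts/(8M)>1$, with probability at least $3/4$ no dual matrix exists, contrary to the hypothesis.

Hence $d<C_2Me^{2C_1t}\le se^{Ct}$. As $M\ge s$, this gives $\log(ed/s)\le CM/s$. ∎
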